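# Dimension and Distortion in Riemannian Embeddings of Nominal Data

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how well the Hamming metric on $s$ nominal attributes can be represented in a Riemannian manifold of given dimension $d$. Two classes of manifolds are studied. Suppose that every attribute has $a$ values and that $d\le s\log_2a$. Then in every complete $d$-manifold of nonnegative sectional curvature the least distortion equals, up to universal factors,
$$\Big(1+\frac{d}{\log_2(a+s/d)}\Big)\frac{a^{s/d}}{\sqrt s}.$$
For Hadamard manifolds we obtain an exact value. If every attribute has at least four values and $d\le2s$ is even, the infimum of the distortion is $s\sqrt{2/d}$, and products of hyperbolic planes approach it. The value is unchanged when $p$ continuous attributes and $p$ dimensions are added.

## 1 Introduction

Let a record consist of a continuous part $x\in\mathbb R^p$ and $s$ nominal attributes, the $j$-th of which takes $a_j$ values. Denisiuk and Grabowski [3] cluster such records by embedding them into a manifold where centroids can be computed. Coding the nominal values by simplices with unit edges distorts the Hamming metric by $\sqrt s$, which is optimal in Euclidean space by Enflo's theorem [4]. In [3] a sphere of dimension $\sum(a_j-1)-1$ is used instead, and for binary attributes the distortion drops below $\frac34\sqrt s$. That paper closes with two suggestions: to lower the dimension, and to look for geometries with significantly smaller distortion. We treat them together, by fixing the dimension $d$ and determining the least distortion.

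Several bounds are known. In nonnegative sectional curvature the order $\sqrt s$ cannot be improved, as follows from Ohta's Markov type theorem [12]. If all $a_j=a$, the Johnson–Lindenstrauss lemma [9] achieves this order in dimension $O(s\log a)$. In lower dimensions the usual volume argument gives the lower bound $(a^{s/d}-1)/(2s)$. For the binary cube on the line the correct order is $2^s/\sqrt s$, by Harper's bandwidth theorem [8] and monotone Gray codes [15]. In Sect. 3 we find the correct order for all $a$, $s$ and $d$ (Theorem 1). It is the same for Euclidean spaces, spheres, cylinders and all other complete manifolds of nonnegative sectional curvature.

Negative curvature changes the answer. In Sect. 4 we show that $k\le s$ hyperbolic planes give distortion arbitrarily close to $s/\sqrt k$, however large the $a_j$ are (Theorem 2). No Hadamard manifold of the same dimension does better. For arbitrary domains this holds up to the factor $\sqrt{1-2k/s}$ when $2k<s$ (Theorem 3). If all $a_j\ge4$, it holds exactly (Theorem 4).

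The closest predecessors of Sect. 4 are the papers of Oleszkiewicz [13] and Eskenazis [6]. For $d\le s$ they give lower bounds of order $s/\sqrt d$ for the binary cube in $d$-dimensional normed spaces with bounded 2-smoothness constant and bounded type 2 constant, respectively. We take from them the idea of combining the Borsuk–Ulam theorem on a skeleton with an inequality for product measures. The exact constant comes from replacing the cube by a product of cuboctahedra.

## 2 Technical Preliminaries

We write $\log$ for $\log_2$ and $[a]$ for $\{1,\dots,a\}$. The letter $C$ denotes universal constants, which may change from line to line. Manifolds are connected and have no boundary, and $\rho$ denotes their geodesic distance.

**Definition 1** Let $H=A_1\times\dots\times A_s$, where $|A_j|=a_j\ge2$. The Hamming distance is $h(n,n')=|\{j: n_j\ne n'_j\}|$. Points at distance 1 are *adjacent*. The record space $X=\mathbb R^p\times H$, $p\ge0$, carries the metric
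$$\operatorname{dist}^2\big((x,n),(x',n')\big)=\|x-x'\|^2+h^2(n,n').$$

In [3] the distance $h$ is divided by $s$. This affects no distortion, because $x$ can be rescaled too.

**Definition 2** A map $f$ from a metric space $(U,d_U)$ into a manifold $M$ has distortion at most $D$ if, for some $\tau>0$ and all $u,u'\in U$,
$$\tau\, d_U(u,u')\le\rho(f(u),f(u'))\le D\tau\, d_U(u,u').$$
The infimum of such $D$ over all $f$ is denoted by $c_M(U)$.

Rescaling $M$ preserves the sign of its curvature, so in lower bounds we assume $\tau=1$. On $H$ it suffices to check the right-hand inequality for adjacent points.

We use the following standard facts (see [2, 10]).

**(T)** Let $M$ be complete with nonnegative sectional curvature, and let $o\in M$. For each $y$ choose the initial velocity $L_oy\in T_oM$ of a shortest geodesic $[0,1]\to M$ from $o$ to $y$. Then $\|L_oy\|=\rho(o,y)$ and, by Toponogov's theorem, $\rho(y,y')\le\|L_oy-L_oy'\|$.

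**(H)** A *Hadamard manifold* is complete, simply connected and of nonpositive sectional curvature. In it, every map $\exp_b$ is a diffeomorphism with 1-Lipschitz inverse. Finitely many points $y_i$ with probability weights $\mu_i$ have a unique *centroid* $b$, the minimizer of $\sum\mu_i\rho^2(b,y_i)$. It depends continuously on the points and weights, and $\sum\mu_i\exp_b^{-1}y_i=0$.

## 3 Euclidean and Spherical Embedding of the Hamming Metric

In this section $H=[a]^s$. Put
$$\ell=\log(a+s/d)>1,\qquad \Phi=\Big(1+\frac d\ell\Big)\frac{a^{s/d}}{\sqrt s}.$$

**Theorem 1** *Let $M$ be a complete Riemannian manifold of dimension $d\ge1$ with nonnegative sectional curvature. If $d\le s\log a$, then*
$$\Phi/320\le c_M([a]^s)\le C\Phi .$$
*If $d>s\log a$, then $\sqrt{s/12}\le c_M([a]^s)\le C\sqrt s$.*

*Proof of the lower bounds* Let $f:H\to M$ have distortion at most $D$. We first bound the mean square distance, by an argument in the spirit of [12, 16].

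Let $n_0$ be uniform in $H$, and let $n_t$ evolve by resampling each attribute uniformly at rate 1. Put $\varphi(t)=\mathbb E\rho^2(f(n_0),f(n_t))$. The process is reversible, so given $n_t$ the points $n_0$ and $n_{2t}$ are independent and identically distributed. Such Euclidean random vectors satisfy $\mathbb E\|Z-Z'\|^2\le2\mathbb E\|Z\|^2$. Hence (T), with $o=f(n_t)$, gives $\varphi(2t)\le2\varphi(t)$.

The number of resamplings is Poisson with mean $st$, so $\varphi(t)\le D^2(st+s^2t^2)$. Letting $j\to\infty$ in $\varphi(t)\le2^j\varphi(2^{-j}t)$, we get $\varphi(t)\le D^2st$.

Now let $n,n'$ be independent and uniform. Let $n''$ take each attribute from $n$ or from $n'$ by a fair coin. Both $(n,n'')$ and $(n',n'')$ are distributed as $(n_0,n_{\ln2})$. Therefore
$$s^2/4\le\big(\mathbb E h(n,n')\big)^2\le\mathbb E\rho^2(f(n),f(n'))\le4\varphi(\ln2)\le3D^2s. \tag{1}$$
This gives $D\ge\sqrt{s/12}$.

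Suppose that $d\le s\log a$, and put $R=D\sqrt{6s}\ge s/2$. By (1) and Markov's inequality, at least half of $f(H)$ lies within distance $R$ of some point $o$. Put $t=\lfloor d/\ell\rfloor<s$. A Hamming ball of radius $t$ has at most $8^d$ points. This is clear for $t=0$. For $t\ge1$ its size is at most
$$\binom st a^t\le\Big(\frac{eas}t\Big)^t\le\Big(\frac{eas\ell}d\Big)^{d/\ell}\le8^d,$$
because $(eas/u)^u$ increases for $0<u\le as$, while $eas/d\le(a+s/d)^2=4^\ell$ and $\ell\le2^\ell$.

We can therefore select greedily at least $a^s/(2\cdot8^d)$ points with mutual Hamming distances at least $t+1$ and with images within $R$ of $o$. By (T), the map $L_o\circ f$ sends them to a $(t+1)$-separated subset of a Euclidean ball of radius $R$. Comparing volumes and taking $d$-th roots gives
$$\frac{a^{s/d}}{16}\le1+\frac{2R}{t+1}\le\frac{4R}{t+1}.$$
Since $t+1\ge\frac12(1+d/\ell)$ and $128\sqrt6<320$, we obtain $D\ge\Phi/320$. ∎

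To match this bound, an embedding must fill a ball almost as densely as volume permits, while adjacent points stay about $\sqrt s$ times closer than the radius. We build one with three lemmas. In them $\mathbb R^d$ carries the normalized Euclidean norm $|z|^2=d^{-1}\sum z_i^2$, so that $[0,S]^d$ has diameter $S$.

**Lemma 1** *For $r\ge1$ there is an injection $\nu:[a]^r\to\{0,\dots,2a^r-1\}$ such that*
$$\log^2|\nu(w)-\nu(w')|\ge\frac{h(w,w')}{500}\log^2(ar)\qquad\text{whenever }h(w,w')\ge25 .$$

*Proof* We use nested nets. Let $V(t)$ be the size of a ball of radius $t$ in $N_0=[a]^r$. Let $N_j$ be a maximal subset of $N_{j-1}$ with mutual distances at least $5^j$. Put $P_0w=w$, and obtain $P_jw$ by applying a fixed nearest-point map $N_{j-1}\to N_j$ to $P_{j-1}w$. Call the fibers of $P_j$ the *cells of level $j$*. They form nested partitions.

We have $h(w,P_jw)<\frac54\,5^j$, so a cell of level $j$ has diameter less than $5^{j+1}$. If $j\ge1$, $z\in N_j$ and $h(w,z)\le5^{j-1}$, then $h(P_{j-1}w,z)<\frac94\,5^{j-1}<5^j/2$, and so $P_jw=z$. Thus every cell of level $j\ge1$ has at least $V(5^{j-1})$ points.

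List the points so that every cell is an interval. For each $j\ge1$, insert $\lfloor2^{-j}V(5^{j-1})\rfloor$ blanks after every cell of level $j$. There are at most $\sum_j2^{-j}a^r=a^r$ blanks. Let $\nu(w)$ be the position of $w$ in the resulting list.

Suppose that $5^{j+1}\le h(w,w')<5^{j+2}$ with $j\ge1$, and put $t=5^{j-1}\ge j$. The two points lie in different cells of level $j$, so
$$|\nu(w)-\nu(w')|\ge2^{-j}V(t)\ge2^{-t}\binom rt(a-1)^t\ge u^t,\qquad u=\frac{ar}{4t}.$$
Since $t\le r/25$, we have $\log u\ge3$. Also $\log(4t)\le3\sqrt t$. Hence $\log(ar)=\log u+\log(4t)\le2\sqrt t\log u$, and
$$\log|\nu(w)-\nu(w')|\ge t\log u\ge\tfrac12\sqrt t\,\log(ar).$$
It remains to square this and use $t>h(w,w')/125$. ∎

**Lemma 2** *There is a map $\gamma:\{0,1,2,\dots\}\to\mathbb R^d$ such that $\gamma(m)\in[0,Cm^{1/d}]^d$ and*
$$|\gamma(m)-\gamma(m')|\ge\max\big(1,\;d^{-2}\log^2|m-m'|\big)\qquad(m\ne m').$$

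*Proof* Let $\delta_j=1/(4j^2)$, and let $\eta$ be the binary entropy function. A Hamming ball of radius $\delta_jd$ in $\{0,1\}^d$ has at most $2^{d\eta(\delta_j)}$ points. So we can choose greedily $q_j\ge2^{d(1-\eta(\delta_j))}>1$ words
$$e_j(0)=0,\ e_j(1),\ \dots,\ e_j(q_j-1)\in\{0,1\}^d,$$
any two of which differ in more than $\delta_jd$ places. The sum $\kappa=\sum_j\eta(\delta_j)$ is finite, and the products $Q_j=q_1\cdots q_j$ satisfy $2^{d(j-\kappa)}\le Q_j\le2^{dj}$.

Put $B_0=0$, $b_j=B_{j-1}+2j^3$ and $B_j=B_{j-1}+b_j$. Then $B_j=2^j\sum_{i\le j}2i^32^{-i}\le C2^j$. Write $m=\sum_jm_jQ_{j-1}$ with digits $0\le m_j<q_j$, and set
$$\gamma(m)=\sum_jb_je_j(m_j).$$
If the highest nonzero digit has index $j$, then $m\ge Q_{j-1}$ and $\gamma(m)\in[0,B_j]^d$. This proves the first claim.

Let $j$ be the highest index with $m_j\ne m_j'$. In more than $\delta_jd$ coordinates, $\gamma(m)$ and $\gamma(m')$ differ by at least $b_j-B_{j-1}=2j^3$. So $|\gamma(m)-\gamma(m')|\ge j^2$, whereas $|m-m'|<Q_j\le2^{dj}$. ∎

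**Lemma 3** *If $d\le4\log(as)$, then $[a]^s$ embeds into $\mathbb R^d$ with distortion at most $Ca^{s/d}/\sqrt s$.*

*Proof* Put $L=a^{s/d}$. The assumption gives $\log L\ge s/(4+4\log s)$, whence
$$s\le CL^{1/20}. \tag{2}$$
If $s\le2$, number the points arbitrarily and apply $\gamma$. Otherwise put $t=\lfloor s/3\rfloor\ge s/5$ and $r=s-2t\ge s/3$. Write points as $(u,v,w)\in[a]^t\times[a]^t\times[a]^r$.

*Step 1: the attributes $w$.* We have $d\le4\log(3ar)\le12\log(ar)$. By Lemmas 1 and 2, a universal multiple $\psi$ of $\gamma\circ\nu$ satisfies
$$h(w,w')\le|\psi(w)-\psi(w')|\le T,\qquad T=Ca^{r/d}. \tag{3}$$
By (2), we may enlarge the constant so that $T\ge s$.

*Step 2: a lattice map with small fibers.* We use random weighings, as Erdős and Rényi did [5]. Choose independent uniform vectors $\xi_{i,c}\in\{0,1\}^d$ for $i\le t$ and $c\in[a]$. Put $g(u)=\sum_i\xi_{i,u_i}$. If $h(u,u')=m$, then
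$$\Pr\nolimits_\xi\big(g(u)=g(u')\big)=\Big(4^{-m}\binom{2m}m\Big)^d\le(1+m)^{-d/2}.$$
For $m>t/8$ this is at most $(40/s)^{d/2}$. For independent uniform $u,u'$,
$$\Pr\big(h(u,u')\le t/8\big)\le a^{t/8}\,\mathbb Ea^{-h(u,u')}=a^{t/8}\Big(\frac{2a-1}{a^2}\Big)^t\le a^{-t/8}\le L^{-d/40},$$
where we used $(2a-1)/a^2\le a^{-1/4}$. By (2), the last quantity is at most $(C/\sqrt s)^d$. We can therefore fix the $\xi_{i,c}$ so that
$$\sum_z\Pr\nolimits_u(g(u)=z)^2\le(C/\sqrt s)^d.$$
Let $G(u,v)=g(u)+g(v)\in\mathbb Z^d$. By the Cauchy–Schwarz inequality, the largest fiber of $G$ has size $K\le a^{2t}(C/\sqrt s)^d$. Changing one attribute moves $G$ by at most 1.

*Step 3: separating the fibers.* Let $S=16K^{1/d}$. We choose points $F(u,v)$ one at a time, so that $|F(u,v)-SG(u,v)|\le S$ and all mutual distances are at least 1.

An earlier point $F(u',v')$ restricts the choice only if $|G(u,v)-G(u',v')|\le3$. The unit cubes centered at the integer vectors of norm at most 3 lie in the ball of radius $3.5$. That ball has Lebesgue volume at most $(3.5\sqrt{2\pi e})^d\le15^d$. So at most $15^dK$ earlier points matter. Each excludes at most the fraction $S^{-d}$ of the available ball, and $15^dKS^{-d}<1$. Hence the choice is always possible. Changing one attribute moves $F$ by at most $3S$.

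Finally put
$$f(u,v,w)=2T\,F(u,v)+\psi(w).$$
Points with different $(u,v)$ have images at distance at least $2T-T\ge s$. For points with equal $(u,v)$ we have (3). So $f$ decreases no distance. Adjacent points have images at distance at most $6TS\le CL/\sqrt s$. ∎

*Proof of the upper bounds in Theorem 1* A finite subset of $\mathbb R^d$ can be shrunk and carried into $M$ by an exponential map, with distortion tending to 1. So it suffices to treat $M=\mathbb R^d$.

Let $d\le s\log a$ and $k=\lceil d/\ell\rceil\le d$. Write $d=d_1+\dots+d_k$ with each $d_i$ equal to $\lfloor d/k\rfloor$ or $\lceil d/k\rceil$. Then $d/(2k)\le d_i\le2d/k$. Put $s_i=\lceil sd_i/d\rceil$. We have $\sum s_i\ge s$, $s_i\ge s/(2k)$ and
$$d_i\le2\ell\le2\log(a+s_i)\le4\log(as_i).$$
Moreover $a^{s_i/d_i}\le16a^{s/d}$. This is trivial for $k=1$. For $k\ge2$ we have $k\le2d/\ell$, so $d_i\ge\ell/4$ and $a^{1/d_i}\le16$.

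By Lemma 3, each $[a]^{s_i}$ has a noncontracting map into $\mathbb R^{d_i}$ with Lipschitz constant at most $D_0=Ca^{s/d}\sqrt{k/s}$. The orthogonal sum of these maps sends points at Hamming distance $h$ to points at a distance between $h/\sqrt k$ and $D_0h$. Its domain contains a copy of $H$, and its distortion is at most $\sqrt k\,D_0\le C\Phi$.

If $d>s\log a$, use only $\lfloor s\log a\rfloor$ dimensions. For that dimension $\Phi\le8\sqrt s$. ∎

## 4 Hyperbolic Embedding of the Hamming Metric

We return to arbitrary $a_j\ge2$ and to the full record space $X=\mathbb R^p\times H$. For $d\ge1$, let $D(d)$ be the infimum of $c_M(X)$ over all Hadamard manifolds $M$ of dimension $p+d$. Embeddings are allowed to mix the continuous and nominal parts.

The upper bound uses the fact that points spread over a large circle in the hyperbolic plane $\mathbb H^2$ are almost equidistant. The same fact underlies the tree embeddings of [14]. Products of such spaces were proposed for data representation in [7].

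**Theorem 2** *If $1\le k\le s$ and $M=\mathbb R^p\times(\mathbb H^2)^k$, then $c_M(X)\le s/\sqrt k$. Hence $D(d)\le s/\sqrt k$ for $d\ge2k$.*

*Proof* Write $s=qk+r$ with $0\le r<k$. Divide the attributes into $r$ groups of size $q+1$ and $k-r$ groups of size $q$. If $n$ and $n'$ differ in exactly $j$ groups, then $j\le h(n,n')\le qj+\min(j,r)$. Since $q\ge1$, the quotient $(qj+\min(j,r))/\sqrt j$ is nondecreasing in $j$. At $j=k$ it equals $s/\sqrt k$. Thus
$$\frac{\sqrt k}s\,h(n,n')\le\sqrt j\le h(n,n'). \tag{4}$$

Let $N=|H|$ and $R>\ln N$. For each group, place its possible tuples of values at equal angles on a circle of radius $R$ in its own copy of $\mathbb H^2$. Two distinct tuples, at angle $\theta$, satisfy
$$\sinh(\rho/2)=\sinh R\,\sin(\theta/2)\ge N^{-1}\sinh R\ge\sinh(R-\ln N).$$
The resulting map $g:H\to(\mathbb H^2)^k$ therefore satisfies
$$2(R-\ln N)\sqrt j\le\rho(g(n),g(n'))\le2R\sqrt j .$$
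Put $\tau=2(R-\ln N)\sqrt k/s$. By (4), the map $(x,n)\mapsto(\tau x,g(n))$ has distortion at most $\frac{R}{R-\ln N}\cdot\frac s{\sqrt k}$. Let $R\to\infty$. For $d>2k$, add a Euclidean factor. ∎

For the lower bounds, fix a Hadamard manifold $M$ of dimension $p+d$ and a map $f:X\to M$ with distortion at most $D$ and $\tau=1$. For a probability vector $\alpha$ put
$$\sigma(\alpha)=\tfrac12\Big(1-\sum_c\alpha_c^2\Big).$$
If $\alpha$ has at most $i+1$ nonzero entries, where $i\ge0$ is an integer, then
$$\sigma(\alpha)\le\frac i{2(i+1)}\le\frac i4. \tag{5}$$

**Lemma 4** *Let $n$ have the product distribution $\alpha_1\otimes\dots\otimes\alpha_s$, let $x\in\mathbb R^p$, and let $b$ be the centroid of the random point $f(x,n)$. Then*
$$\mathbb E\rho^2(b,f(x,n))\le D^2\sum_j\sigma(\alpha_j).$$

*Proof* Put $Z(n)=\exp_b^{-1}f(x,n)$. By (H), $\mathbb EZ=0$, the map $Z$ is $D$-Lipschitz, and $\|Z(n)\|=\rho(b,f(x,n))$. Let $n^{(j)}$ be $n$ with its $j$-th attribute resampled independently. The Efron–Stein inequality [1, Theorem 3.1], applied to each coordinate of $Z$, states that
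$$\mathbb E\|Z-\mathbb EZ\|^2\le\tfrac12\sum_j\mathbb E\|Z(n)-Z(n^{(j)})\|^2 .$$
The claim follows because $\Pr(n^{(j)}\ne n)=2\sigma(\alpha_j)$. ∎

For example, let $n$ be uniform on a binary subcube. Its antipode is also uniform and lies at distance $s$ from it. The triangle inequality through $b$ gives $s\le2D\sqrt{s/4}$. This is the well-known extension of Enflo's bound:
$$D(d)\ge\sqrt s. \tag{6}$$

In low dimension we will find two distant distributions of much smaller variance that still share a centroid. Let $Y_0=-Y_0$ be a convex polytope. Let $\alpha$ be a continuous map from $Y_0$ to the probability vectors on a fixed set of letters, which we identify with a subset of each $A_j$. For $y\in Y=Y_0^s$ put
$$\mu_y=\alpha(y_1)\otimes\dots\otimes\alpha(y_s),\qquad \Sigma(y)=\sum_j\big[\sigma(\alpha(y_j))+\sigma(\alpha(-y_j))\big].$$
Let $\dim y_j$ be the dimension of the smallest face of $Y_0$ containing $y_j$, where $Y_0$ itself counts as a face.

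**Lemma 5** *There is $y\in Y$ with $\sum_j\dim y_j\le d$ such that every coupling $(n,n')$ of $\mu_y$ and $\mu_{-y}$ satisfies*
$$\mathbb Eh(n,n')\le D\sqrt{2\Sigma(y)}.$$

*Proof* The condition $\sum\dim y_j\le d$ defines the $d$-skeleton $Y^{(d)}$ of $Y$. It is centrally symmetric. It is also $(d-1)$-connected, because $Y$ is contractible. Hence there is a continuous odd map $\phi:\mathbb S^d\to Y^{(d)}$: begin with two opposite vertices, and for $i=1,\dots,d$ extend from $\mathbb S^{i-1}$ to the upper half of $\mathbb S^i$ by connectivity and to the lower half by oddness. The formula $\phi(tz)=t\phi(z)$ extends $\phi$ to an odd map from the unit ball of $\mathbb R^{d+1}$ into $Y$.

Let $b(x,y)$ be the centroid of $f(x,n)$ with $n\sim\mu_y$. It is continuous by (H). Take $R>D\sqrt s$, and consider the boundary of the symmetric convex body
$$\{(x,z)\in\mathbb R^p\times\mathbb R^{d+1}:\ \|x\|\le R,\ \|z\|\le1\}.$$
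Radial projection identifies it with $\mathbb S^{p+d}$ and preserves antipodes. The Borsuk–Ulam theorem [11] states that every continuous map $\mathbb S^m\to\mathbb R^m$ identifies two antipodal points. Since $M$ is homeomorphic to $\mathbb R^{p+d}$, there is a boundary point $(x,z)$ such that
$$b(x,y)=b(-x,-y),\qquad y=\phi(z).$$
Call this point $b$. For any coupling, Lemma 4 and the Cauchy–Schwarz inequality give
$$\mathbb E\operatorname{dist}\big((x,n),(-x,n')\big)\le\mathbb E\rho(f(x,n),b)+\mathbb E\rho(b,f(-x,n'))\le D\sqrt{2\Sigma(y)}.$$
The left side is at least $\mathbb Eh(n,n')$, which is the required inequality. It is also at least $2\|x\|$. Since $\Sigma(y)\le s$, we get $\|x\|<R$. Therefore $\|z\|=1$ and $y\in Y^{(d)}$. ∎

We first use two letters from each domain.

**Theorem 3** *If $1\le d<s$, then $D(d)\ge s\sqrt{2/d}\,\sqrt{1-d/s}$.*

*Proof* Take $Y_0=[-1,1]$ and $\alpha(u)=(1-u^+,u^+)$, where $u^+=\max(u,0)$. At least one of $\alpha(u)$, $\alpha(-u)$ is concentrated on the first letter. So in any coupling the two letters differ with probability $|u|$, and
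$$\sigma(\alpha(u))+\sigma(\alpha(-u))=|u|(1-|u|).$$

Take $y$ from Lemma 5. There is a set of $d$ indices outside which $|y_j|=1$. Let $t$ be the mean of $|y_j|$ over this set. By concavity $\Sigma(y)\le dt(1-t)$, so
$$s-d+dt\le D\sqrt{2dt(1-t)}.$$
The left side is positive, so $0<t<1$. Moreover
$$s-d+dt=(s-d)(1-t)+st\ge2\sqrt{s(s-d)t(1-t)}.$$
Hence $D\ge\sqrt{2s(s-d)/d}$. ∎

With four letters, the two records can be made to differ in every attribute.

**Theorem 4** *Let $a_j\ge4$ for all $j$. Then $D(d)\ge s\sqrt{2/d}$ for every $d\ge1$. Consequently*
$$D(d)=s\sqrt{2/d}\quad\text{for even }d\le2s,\qquad\qquad D(d)=\sqrt s\quad\text{for }d\ge2s .$$

*Proof* Take the cuboctahedron
$$Y_0=\Big\{u\in\mathbb R^4:\ \sum_cu_c=0,\ \sum_c|u_c|\le2\Big\}.$$
Its boundary parametrizes pairs of points in disjoint faces of a tetrahedron, the configuration space familiar from the topological Radon theorem [11]. For $u\in Y_0$ put $t=\sum_cu_c^+=\sum_c(-u_c)^+\le1$ and
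$$\alpha(u)_c=u_c^++\frac{1-t}4 .$$

We couple $\alpha(u)$ and $\alpha(-u)$ as follows. With probability $t$, draw two letters independently from $u^+/t$ and $(-u)^+/t$, which have disjoint supports. With probability $1-t$, draw a uniform ordered pair of distinct letters. The marginals are correct and the letters always differ. Doing this independently for all attributes couples $\mu_y$ and $\mu_{-y}$ with $h(n,n')=s$.

Next we claim that
$$\sigma(\alpha(u))+\sigma(\alpha(-u))\le\tfrac14\dim u. \tag{7}$$
If $t<1$, then $\dim u=3$, and each term is at most $3/8$ by the first inequality in (5). If $t=1$, let $u$ have $i+1$ positive and $i'+1$ negative entries. The points with the same signs and with $t=1$ form a relatively open convex subset of $Y_0$ of dimension $i+i'$. Hence $\dim u\ge i+i'$. Here $\alpha(u)=u^+$ and $\alpha(-u)=(-u)^+$, so (7) follows from (5).

For the point $y$ of Lemma 5, inequality (7) gives $\Sigma(y)\le d/4$. Therefore $s\le D\sqrt{d/2}$. The two equalities now follow from Theorem 2 and (6). ∎

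## 5 Conclusions and Final Remarks

Table 1 compares the two classes of manifolds.

**Table 1** Least distortion of $[a]^s$ for $a\ge4$

| Dimension | Nonnegative curvature (up to universal factors) | Hadamard manifolds (exact infimum) |
|---|---|---|
| $2$ | $a^{s/2}/\sqrt s$ | $s$ |
| $2s$ | $(1+s/\log a)\sqrt{a/s}$ | $\sqrt s$ |
| at least $s\log a$ | $\sqrt s$ | $\sqrt s$ |

For domains of equal size, replacing Euclidean space by a sphere, or by any complete manifold of nonnegative sectional curvature and the same dimension, gains at most a constant factor. Theorem 1 also limits the dimension reduction proposed in [3]. With $\beta=s\log a/d\ge1$ we have $\ell\le\log a\,\log(2+\beta)$, so
$$\Phi\ge\frac{2^\beta}{\beta\log(2+\beta)}\sqrt s .$$
In this class, dimension of order $s\log a$ is therefore necessary and sufficient for distortion $O(\sqrt s)$.

The significantly better geometries anticipated in [3] do exist in low dimension. For fixed $d\ge2$, hyperbolic planes replace distortion exponential in $s$ by distortion linear in $s$, and their centroids are unique. When all $a_j\ge4$, the least $d$ for which $D(d)$ equals Enflo's value $\sqrt s$ is exactly $2s$.

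These statements concern distortion only, and we make no claim about the quality of the resulting clusters. The constant $C$ in Theorem 1 is large, and the circles in Theorem 2 require high numerical precision.

Some restriction on the domains is needed in Theorem 4, since the binary cube has distortion $\sqrt s$ already in $\mathbb R^s$. We do not know whether three values per attribute suffice. For odd $d$ with $3\le d<2s$ and all $a_j\ge4$, we have shown that $s\sqrt{2/d}\le D(d)\le s\sqrt{2/(d-1)}$, and the exact value remains open.
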